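# Information-Theoretic Classifier-Free Guidance from One Derivative and One Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) gives up distributional coverage in exchange for agreement with the condition. Chen, Xu and Bu (2026) express both quantities as integrals along the guided trajectory, and they prove a finite-trial guarantee for a schedule optimizer built on these integrals. We give simpler proofs of both results. The two trajectory identities follow from one derivative, that of a reference density times the Jacobian of the flow. We differentiate neither the sampler's density nor any expectation under it. The finite-trial guarantee follows from one potential, which drops by at least one at every trial. This shorter argument also lowers the coefficient $220/M$ to $10/(M-7)$ and covers active box constraints.

## 1 Introduction

Diffusion models generate data by reversing a noising process (Song et al., 2021), and CFG steers this reversal toward a label or prompt (Ho & Salimans, 2022). The timing of guidance matters (Kynkäänniemi et al., 2024). Its effect is hard to measure, because the sampler does not produce the tilted density that its score field suggests (Bradley & Nakkiran, 2024).

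Chen, Xu and Bu (2026), henceforth CXB, address this with two theoretical results. The first is a pair of trajectory identities for consistency and coverage (their Lemmas 2 and 3), which turn an endpoint KL objective into an integral of score evaluations. The second is a descent and finite-trial guarantee for optimizing that objective (their Theorem C). The first is the headline result and the second is the only one labelled a theorem, so we prove both.

The existing proofs follow more than the conclusions require. For the identities, they follow the evolution of the sampler's unknown density. For the optimizer, they count accepted and rejected trials separately. We therefore ask:

> ***Can each result be obtained by following a single scalar quantity?***

Our contributions are as follows.

- We derive both identities from one line of calculus, applied to the unconditional and the conditional reference (Theorem 1, proved in Appendix C).
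- We prove a stronger form of Theorem C with a single potential (Theorem 2, proved in Appendix D).
- We state the regularity that the identities need and show that second moments supply it at every positive noise level (Appendix E).

No result of CXB is used in the proofs. The tools are classical, and Appendix B credits the closest earlier uses of them.

## 2 Preliminaries

### 2.1 Diffusion Models and Guidance Schedules

Let $p_0(x,y)$ be the data–label distribution, with $x\in\mathbb R^d$. Convolving in $x$ with $\mathcal N(0,\sigma_t^2I)$ gives $p_t(x)$ and $p_t(x\mid y)$. The noise level is nondecreasing, with $\sigma_0=0$. Nothing moves while $\sigma_t=0$, so we take $\sigma_t>0$ for $t>0$. We take $\sigma_t^2$ continuous and piecewise $C^1$, and write $\gamma_t=\sigma_t\dot\sigma_t$.

For a piecewise continuous schedule $\mathbf w=(w_t)$, set

$$
s_t^{\rm un}=\nabla\log p_t,\qquad s_t^{\rm con}=\nabla\log p_t(\cdot\mid y),\qquad s_t^{\rm diff}=s_t^{\rm con}-s_t^{\rm un},\qquad s_t^{\mathbf w}=s_t^{\rm un}+w_ts_t^{\rm diff}.
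$$

The sampler draws $Y\sim p(y)$, draws $X_T$ from a density $q_T(\cdot\mid Y)$, usually $p_T$, and solves

$$
\dot X_t=-\gamma_t\,s_t^{\mathbf w}(X_t,Y) \tag{1}
$$

backward in time. We write $q_t(\cdot\mid y)$ for the law of $X_t$ given $Y=y$. The following quantities are evaluated at $(X_t,Y)$:

$$
A_t=\nabla\!\cdot s_t^{\rm diff}+\langle s_t^{\rm con},s_t^{\rm diff}\rangle,\qquad
B_t=\nabla\!\cdot s_t^{\rm diff}+\langle s_t^{\rm un},s_t^{\rm diff}\rangle,\qquad
R_t=\|s_t^{\rm diff}\|^2=A_t-B_t.
$$

### 2.2 How the Guided Flow Changes Volume

CXB work with classical scores and a flow map. We make this explicit on an interval $[t_0,T]$, where $t_0=0$ is allowed.

**Assumption (R).** For almost every $y$, the densities $p_t(x)$ and $p_t(x\mid y)$ are positive, and they and their first two $x$-derivatives are continuous in $(t,x)$. Solutions of (1) started at $T$ exist down to $t_0$.

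We use Liouville's formula (Hartman, 2002, Chapter V, §3). Suppose that $v_t(x)$ and its $x$-derivative are continuous, and that solutions of $\dot X_t=v_t(X_t)$ started at $T$ exist down to $t$. Then $X_T\mapsto X_t$ is an injective $C^1$ map with Jacobian determinant $J_t=\exp\int_T^t\nabla\!\cdot v_u(X_u)\,du$.

Apply this to (1) on each interval of continuity of $\gamma$ and $\mathbf w$. Together with the change-of-variables formula, it gives

$$
\frac{d}{dt}\log J_t=-\gamma_t\nabla\!\cdot s_t^{\mathbf w},\qquad\quad q_t(X_t\mid y)\,J_t=q_T(X_T\mid y). \tag{2}
$$

Here and below, time derivatives hold outside finitely many times.

### 2.3 Why the Earlier Proofs Are Longer

CXB derive the two identities separately. Each derivation passes through the continuity equation of $q_t$ and a transport identity for differentiating expectations under $q_t$.

Two other results of 2026 can also be made to yield the identities. Jiang & Ma (2026) obtain a pathwise formula for $q_t$ by first deriving a Fokker–Planck equation for the tilted density. Their statement assumes a normalizable tilt, an absolutely continuous schedule and $t_0>0$. Antipov et al. (2026) differentiate the ratio of two evolving densities along a third vector field. Applying this to coverage again requires the continuity equation of $q_t$.

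We need no equation for $q_t$ or for the tilt. By (2), the sampler's mass in a moving volume element is constant, so only the reference mass has to be followed.

## 3 A Pathwise Analysis of Classifier-Free Guidance

### 3.1 Objective

Consistency and coverage are

$$
C(t)=\mathbb E\log p_t(Y\mid X_t),\qquad D(t)=\mathbb E\,\mathrm{KL}\big(q_t(\cdot\mid Y)\,\|\,p_t\big).
$$

The clean reference of CXB is $q^\lambda(x\mid y)=p_0(x)p_0(y\mid x)^\lambda/Z_\lambda(y)$. Taking its logarithm shows that, when the terms are finite,

$$
\mathbb E\,\mathrm{KL}\big(q_0(\cdot\mid Y)\,\|\,q^\lambda(\cdot\mid Y)\big)=D(0)-\lambda C(0)+\mathbb E\log Z_\lambda(Y). \tag{3}
$$

### 3.2 Reference Mass

Along one trajectory, define

$$
U_t=\log\big(p_t(X_t)J_t\big),\qquad V_t=\log\big(p_t(X_t\mid Y)J_t\big).
$$

These are the log-masses that the two references assign to a volume element carried by the sampler.

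**Lemma 1.** *Under (R),*

$$
\dot U_t=-\gamma_tw_tB_t,\qquad \dot V_t=\gamma_t(1-w_t)A_t.
$$

The two formulas are the same statement, because exchanging the references and replacing $w_t$ by $1-w_t$ leaves the sampler unchanged. The proof is in Appendix C.

### 3.3 Consistency and Coverage Terms

**Theorem 1 (CXB, Lemmas 2 and 3).** *Under (R), for every $t\in[t_0,T]$,*

$$
C(t)=C(T)-\int_t^T\gamma_u\,\mathbb E[A_u-w_uR_u]\,du, \tag{4}
$$

$$
D(t)=D(T)-\int_t^T\gamma_u\,\mathbb E[w_uB_u]\,du. \tag{5}
$$

*Each identity holds whenever its right side is defined, meaning that the terminal expectation exists and the integral over time and samples converges absolutely.*

Up to constants, coverage is the mean of $-U_t$ and consistency is the mean of $V_t-U_t$. Appendix C gives the details.

Substituting (4), (5) and $B_t=A_t-R_t$ into (3) recovers the trajectory objective of CXB:

$$
\mathbb E\,\mathrm{KL}(q_0\,\|\,q^\lambda)=\text{const}+\int_0^T\gamma_t\,\mathbb E\big[(\lambda-w_t)A_t+w_t(1-\lambda)R_t\big]\,dt. \tag{6}
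$$

The constant $D(T)-\lambda C(T)+\mathbb E\log Z_\lambda(Y)$ does not depend on the schedule.

**Remark 1 (Regularity).** CXB leave the hypotheses of Theorem 1 implicit. If the data and $X_T$ have finite second moments, then (R) and absolute convergence hold automatically for every $t_0>0$. They also hold for $t_0=0$ in the Gaussian example of CXB. Some condition at $t=0$ is unavoidable, since (5) can fail there for atomic data. Appendix E proves these claims.

## 4 Analysis of the Schedule Optimizer

On a grid $t_K>\dots>t_1$ with weights $a_k\ge0$, the Euler sampler is $X_{k-1}=X_k+a_ks_{t_k}^{\mathbf w}(X_k,Y)$. With $A_k$ and $R_k$ evaluated at $(t_k,X_k,Y)$, the discrete form of (6) and its fixed-trajectory derivative are

$$
F(\mathbf w)=\sum_ka_k\,\mathbb E\phi_k,\qquad \phi_k=(\lambda-w_k)A_k+w_k(1-\lambda)R_k,
$$

$$
G_k(\mathbf w)=a_k\,\mathbb E[-A_k+(1-\lambda)R_k].
$$

As in CXB, evaluations are exact, $F\ge F_{\inf}$, and $\nabla F$ is $L$-Lipschitz on the box $\mathcal W$ of admissible schedules. Put

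$$
e=\nabla F-G,\qquad \bar e=\sup_{\mathcal W}\|e\|,\qquad \Gamma=F(\mathbf w^{(0)})-F_{\inf}.
$$

The optimizer starts from a radius $r_0>0$. Trial $m=0,1,\dots$ has three steps.

1. Propose $\delta_m$ with $\|\delta_m\|\le r_m$ and $\mathbf w^{(m)}+\delta_m\in\mathcal W$. The predicted decrease is $P_m=-G(\mathbf w^{(m)})^\top\delta_m$. The actual decrease is $Q_m=F(\mathbf w^{(m)})-F(\mathbf w^{(m)}+\delta_m)$.
2. Accept the step if $P_m>h_m$ and $Q_m\ge P_m/10$, where $h_m\in[0,h]$ is a numerical cutoff. Otherwise keep the current schedule.
3. Halve the radius if the trial was rejected or $Q_m<P_m/4$. Multiply it by $3/2$ if the trial was accepted with $Q_m\ge3P_m/4$ and $\|\delta_m\|\ge0.9r_m$. Otherwise keep it. Then clip it to $[r_{\min},r_{\max}]=[r_0/128,\,8r_0]$.

CXB choose the feasible $\delta_m$ that maximizes $P_m$. The proposal is *untruncated* if $\delta_m=-r_mG/\|G\|$, which we read as $0$ when $G=0$.

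**Theorem 2 (CXB, Theorem C, strengthened).**

*(i) If $\mathbf w$ and $\mathbf w+\delta$ lie in $\mathcal W$, then*

$$
F(\mathbf w+\delta)\le F(\mathbf w)+G(\mathbf w)^\top\delta+\|e(\mathbf w)\|\,\|\delta\|+\tfrac L2\|\delta\|^2. \tag{7}
$$

*An untruncated proposal therefore decreases $F$ whenever $\|G\|>\|e\|+Lr_m/2$ at $\mathbf w^{(m)}$.*

*(ii) For any feasible proposals and any number $M\ge8$ of trials, rejected ones included,*

$$
\min_{m<M}P_m\le\max\Big\{h,\ \ \tfrac{10}{9}\big(\bar e\,r_{\min}+\tfrac L2r_{\min}^2\big),\ \ \frac{10\,\Gamma}{M-7}\Big\}. \tag{8}
$$

*(iii) For untruncated proposals and $M\ge 8$,*

$$
\min_{m<M}\|\nabla F(\mathbf w^{(m)})\|\le\bar e+\max\Big\{\frac h{r_{\min}},\ \ \tfrac{10}{9}\bar e+\tfrac59Lr_{\min},\ \ \frac{10\,\Gamma}{r_{\min}(M-7)}\Big\}. \tag{9}
$$

For $M\ge11$ we have $10/(M-7)\le27.5/M$, so the right side of (9) is at most

$$
2.2\,\bar e+0.6\,Lr_{\min}+\frac h{r_{\min}}+\frac{27.5\,\Gamma}{r_{\min}M}.
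$$

This is the bound of Theorem C with $27.5$ in place of $220$.

The proof, in Appendix D, adds the rescaled objective to the number of halvings left before the radius reaches $r_{\min}$. Each trial uses up at least one unit of this sum. This replaces the bound on runs of rejections, the count of accepted trials and the contradiction argument in CXB. It does not use $r_{\max}$.

**Remark 2 (Active constraints).** CXB exclude active box constraints from their bound, but (8) covers them. Consider the usual constrained stationarity measure (Conn et al., 2000),

$$
\chi(\mathbf w)=r_{\min}^{-1}\max\{-\nabla F(\mathbf w)^\top\delta:\ \mathbf w+\delta\in\mathcal W,\ \|\delta\|\le r_{\min}\}.
$$

At $\mathbf w^{(m)}$, the maximizing step is feasible for trial $m$. The proposal of CXB therefore satisfies $P_m\ge r_{\min}(\chi(\mathbf w^{(m)})-\bar e)$. Hence (9) holds with $\chi$ in place of $\|\nabla F\|$, whether or not the proposals are truncated.

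## 5 Conclusion

Each result of CXB follows from one scalar quantity. The reference mass of a moving volume element gives both trajectory identities. A potential combining the objective and the radius gives the finite-trial guarantee, with a smaller constant and with box constraints allowed.

## References

- E. Antipov, A. Palma, L. Consoli, S. Günnemann, A. Dittadi and F. J. Theis. Flow-based density ratio estimation for intractable distributions with applications in genomics. arXiv:2602.24201, 2026.
- J. Blanchet, C. Cartis, M. Menickelly and K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS Journal on Optimization*, 2019.
- A. Bradley and P. Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv:2408.09000, 2024.
- C. Cartis, N. Gould and Ph. Toint. *Evaluation Complexity of Algorithms for Nonconvex Optimization*. SIAM, 2022.
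- H. Chen, X. Xu and Y. Bu. Information-theoretic classifier-free guidance with adaptive schedule optimization. arXiv:2606.24025, 2026.
- R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.
- A. Conn, N. Gould and Ph. Toint. *Trust-Region Methods*. SIAM, 2000.
- F. Curtis, Z. Lubberts and D. Robinson. Concise complexity analyses for trust-region methods. arXiv:1802.07843, 2018.
- P. Hartman. *Ordinary Differential Equations*, 2nd edition. SIAM, 2002.
- J. Ho and T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.
- E. Jiang and Z. Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725, 2026.
- R. Karczewski, M. Heinonen and V. Garg. Devil is in the details: Density guidance for detail-aware generation with flow models. arXiv:2502.05807, 2025.
- T. Kynkäänniemi et al. Applying guidance in a limited interval improves sample and distribution quality in diffusion models. *NeurIPS*, 2024.
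- Q. Liu, L. Mackey and C. Oates. Probabilistic inference and learning with Stein's method. arXiv:2603.07467, 2026.
- P. Luo, Y. Yao and B. Li. Guidance-induced activation of score estimation errors in diffusion models. arXiv:2611.28451, 2026.
- Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 2016.
- M. Skreta, L. Atanackovic, A. J. Bose, A. Tong and K. Neklyudov. The superposition of diffusion models using the Itô density estimator. *ICLR*, 2025.
- Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- S. Vaikuntanathan and C. Jarzynski. Escorted free energy simulations: Improving convergence by reducing dissipation. arXiv:0804.3055, 2008.

## Appendix A: Limitations

As in CXB, the identities assume exact scores and the optimizer analysis assumes exact evaluations. The bound (9) does not tend to zero as $M$ grows.

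For Theorem 1 we claim a more economical route rather than a new calculus identity. Its advantage over an application of Antipov et al. (2026) is modest: it differentiates one density at a time and needs neither smoothness of $q_t$ nor an equation for it.

## Appendix B: Additional Related Work

**Densities along flows.** The product $\rho_t(X_t)J_t$ is the classical device behind the Reynolds transport theorem. Up to sign, its logarithmic increment is the escorted work of Vaikuntanathan & Jarzynski (2008). Equation (2) is the instantaneous change of variables of Chen et al. (2018).

Karczewski et al. (2025) and Skreta et al. (2025) follow one model's density along another model's trajectories. Liu et al. (2026) differentiate a log-ratio pathwise to obtain the KL rate for a fixed target. Combined with (2), the formula for $V_t$ is the density formula of Jiang & Ma (2026), which Luo et al. (2026) extend to learned scores.

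**Trust-region counts.** Standard analyses first bound the number of successful trials. They then bound the unsuccessful ones, either through the length of a run of rejections (Curtis et al., 2018; CXB) or through the logarithm of the radius (Cartis et al., 2022). Our potential merges the two steps of the latter approach. Potentials that mix the objective and the radius are familiar from stochastic trust-region methods (Blanchet et al., 2019).

## Appendix C: Proofs for the Consistency and Coverage Quantities

**Proof of Lemma 1.** Let $\rho_t$ be either $p_t$ or $p_t(\cdot\mid Y)$, and let $s_t=\nabla\log\rho_t$. Gaussian smoothing solves the heat equation $\partial_t\rho_t=\gamma_t\Delta\rho_t=\gamma_t\nabla\!\cdot(\rho_ts_t)$. By the chain rule, (1) and (2),

$$
\begin{aligned}
\frac d{dt}\log\big(\rho_t(X_t)J_t\big)
&=\underbrace{\gamma_t\big(\nabla\!\cdot s_t+\|s_t\|^2\big)}_{\text{heat}}\ \underbrace{-\,\gamma_t\langle s_t,s_t^{\mathbf w}\rangle}_{\text{motion}}\ \underbrace{-\,\gamma_t\nabla\!\cdot s_t^{\mathbf w}}_{\text{volume}}\\
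&=\gamma_t\big[\nabla\!\cdot(s_t-s_t^{\mathbf w})+\langle s_t,\,s_t-s_t^{\mathbf w}\rangle\big].
\end{aligned}
$$

Now substitute $s_t^{\rm un}-s_t^{\mathbf w}=-w_ts_t^{\rm diff}$ or $s_t^{\rm con}-s_t^{\mathbf w}=(1-w_t)s_t^{\rm diff}$. ∎

**Proof of Theorem 1.** Bayes' rule and (2) give

$$
\log p_t(Y\mid X_t)=\log p(Y)+V_t-U_t,\qquad
\log\frac{q_t(X_t\mid Y)}{p_t(X_t)}=\log q_T(X_T\mid Y)-U_t.
$$

Along each trajectory, both expressions are continuous on $[t_0,T]$. By Lemma 1, their derivatives are

$$
\gamma_t\big[(1-w_t)A_t+w_tB_t\big]=\gamma_t(A_t-w_tR_t)\qquad\text{and}\qquad\gamma_tw_tB_t.
$$

Integrate from $t$ to $T$, take expectations and apply Fubini's theorem. ∎

## Appendix D: Proof of the Descent and Finite-Trial Guarantee

**Proof of Theorem 2.** (i) Integrating the Lipschitz gradient along the segment gives $F(\mathbf w+\delta)\le F(\mathbf w)+\nabla F(\mathbf w)^\top\delta+\frac L2\|\delta\|^2$. Writing $\nabla F=G+e$ yields (7). The descent claim follows because an untruncated proposal has $G^\top\delta_m=-r_m\|G\|$.

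(ii) Let $P=\min_{m<M}P_m$. We may assume that $P$ exceeds the first two entries in (8). Then every trial $m<M$ at radius $r_{\min}$ is accepted, since $P_m>h$ and, by (7),

$$
Q_m\ge P_m-\bar e\,r_{\min}-\tfrac L2r_{\min}^2\ge P_m/10.
$$

Each of the $M$ trials lowers the nonnegative potential

$$
\Psi_m=\frac{10\,\big(F(\mathbf w^{(m)})-F_{\inf}\big)}{P}+\Big\lceil\log_2\frac{r_m}{r_{\min}}\Big\rceil
$$

by at least one:

- A rejected trial has $r_m>r_{\min}$ and $r_{m+1}=\max\{r_m/2,r_{\min}\}$. The first term is unchanged and the second drops by one.
- An accepted trial that does not enlarge the radius lowers the first term by $10Q_m/P\ge1$ and does not raise the second.
- An accepted trial that enlarges the radius lowers the first term by $10Q_m/P\ge7.5$ and raises the second by at most one.

Hence $M\le\Psi_0=10\Gamma/P+7$, which proves (8).

(iii) For untruncated proposals, $P_m=r_m\|G(\mathbf w^{(m)})\|\ge r_{\min}\big(\|\nabla F(\mathbf w^{(m)})\|-\bar e\big)$. Apply (8). ∎

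**The size of $\bar e$.** The proof needs no estimate of $\bar e$. For completeness, we recover the estimate of CXB under their assumptions. These are that the scores and $\phi_k$ are $C^1$, that derivatives commute with expectations, that $\|\nabla_xs_{t_i}^{\mathbf w}\|_{\rm op}\le\ell_i$, and that the $L^2$ norms below are bounded on $\mathcal W$.

The chain rule gives $e_j=\sum_{k<j}a_k\,\mathbb E\langle\nabla_x\phi_k,\partial X_k/\partial w_j\rangle$. We have $\partial X_{j-1}/\partial w_j=a_js_{t_j}^{\rm diff}$, and each later Euler step $i$ stretches this vector by a factor of at most $1+a_i\ell_i\le\exp(a_i\ell_i)$. By Cauchy–Schwarz,

$$
|e_j|\le a_j\|s_{t_j}^{\rm diff}\|_{L^2}\sum_{k<j}a_k\|\nabla_x\phi_k\|_{L^2}\exp\Big(\sum_{k<i<j}a_i\ell_i\Big).
$$

Thus $\bar e<\infty$.

## Appendix E: Details on Regularity

This appendix proves the claims in Remark 1. The proofs above do not depend on it.

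### E.1 Positive Noise Levels

**Proposition 1.** *Suppose that the data and $X_T$ have finite second moments. For every $t_0>0$, Assumption (R) holds and the integrals in (4) and (5) converge absolutely. The same is true for $t_0=0$ if every $p_0(\cdot\mid y)$ is a convolution with $\mathcal N(0,\varepsilon^2I)$ for a common $\varepsilon>0$.*

The proof rests on the known linear growth of smoothed scores (compare Polyanskiy & Wu, 2016), which we derive in the form needed.

**Proof.** Let $\xi\sim\mu$ with $\mathbb E\|\xi\|^2=b^2$. The density $\mu*\mathcal N(0,\sigma^2I)$ is positive and smooth in $(\sigma,x)$ for $\sigma>0$. Let $\mathbb E_x$ denote expectation under $\mu$ reweighted by $\exp(-\|\xi-x\|^2/2\sigma^2)$. Differentiating the kernel shows that the score satisfies

$$
s(x)=\frac{\mathbb E_x[\xi-x]}{\sigma^2},\qquad
\nabla\!\cdot s(x)=\frac{\mathbb E_x\|\xi-x\|^2-\|\mathbb E_x[\xi-x]\|^2}{\sigma^4}-\frac d{\sigma^2}.
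$$

The weight decreases in $\|\xi-x\|^2$, so its covariance with $\|\xi-x\|^2$ is nonpositive. Therefore $\mathbb E_x\|\xi-x\|^2\le\mathbb E\|\xi-x\|^2\le(\|x\|+b)^2$, and

$$
\|s(x)\|\le\frac{\|x\|+b}{\sigma^2},\qquad |\nabla\!\cdot s(x)|\le\frac{(\|x\|+b)^2}{\sigma^4}+\frac d{\sigma^2}.
$$

Apply these bounds to $p_0$ and $p_0(\cdot\mid y)$, with $\sigma\ge\sigma_{t_0}$. Write $b_y^2$ for the second moment of $p_0(\cdot\mid y)$, so that $\mathbb Eb_Y^2<\infty$.

By Grönwall's inequality, trajectories exist on $[t_0,T]$ and satisfy $\|X_t\|\le c\,(1+\|X_T\|+b_Y)$ for a deterministic constant $c$. Thus $|A_t|$, $|B_t|$ and $R_t$ are bounded, uniformly in $t$, by a constant times the integrable variable $1+\|X_T\|^2+b_Y^2$.

For the last claim, replace $\sigma_t^2$ by $\sigma_t^2+\varepsilon^2$. ∎

### E.2 The Clean Endpoint

Assume finite second moments and finite terminal terms. Then (4) and (5) hold for all $t>0$, however irregular the data are. Each extends to $t=0$, with an improper integral, exactly when its left side is continuous at $0$. CXB use this continuity implicitly when they integrate down to $0$.

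Without a data density, this continuity can fail. Let the label be uniform on $\{-1,1\}$, let the data point equal the label, and take $w_t\equiv1$ and $q_T=p_T$. Then

$$
X_t=Y+\frac{\sigma_t}{\sigma_T}(X_T-Y).
$$

So $q_0(\cdot\mid y)$ is the point mass at $y$, and $D(0)=\log2$.

For $t>0$, Lemma 1 shows that $V_t$ is constant. By (2), so is $q_t(X_t\mid Y)/p_t(X_t\mid Y)$. Bayes' rule then gives

$$
D(t)=\mathbb E\,\mathrm{KL}\big(p_T\,\|\,p_T(\cdot\mid Y)\big)+\log2+C(t).
$$

With $\zeta=(YX_T-1)/\sigma_T$, we have

$$
C(t)=-\mathbb E\log\big(1+\exp(-2/\sigma_t^2-2\zeta/\sigma_t)\big).
$$

The logarithm tends to $0$ pointwise as $t\downarrow0$ and is at most $\log2+\zeta^2/2$. Dominated convergence gives $C(t)\to0$. Since $p_T\ne p_T(\cdot\mid y)$, it follows that $\lim_{t\downarrow0}D(t)>\log2=D(0)$, and (5) fails at $t=0$.
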